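# Theory of Subsampling-Invariant Random Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** To subsample a random discrete distribution is to keep each atom with probability $q$ and then renormalize. This paper finds every law that the operation preserves, which settles a problem posed by Starr, Vermesi and Wei in 2011. We first show that the laws obtainable by subsampling at every rate are the mixtures of normalized random measures (NRMs), and that the mixing law is identifiable. The fixed points are then put in one-to-one correspondence, apart from pure dust, with nondecreasing processes that have stationary increments and slope greater than one. The classification needs no moment assumption, and it extends to a single rate, to gaps, and to a separate deletion rate for the largest atom. Finally, we prove the uniqueness half of the Starr–Vermesi–Wei conjecture and disprove its completeness half. The conjectured family is identified exactly, and is dense but meagre among the fixed points.

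**Contents.** 1 Introduction · 2 Background · 3 Mixtures of NRMs · 4 Fixed Points of Subsampling · 5 Properties of the Conjectured Family · A Proofs

## 1 Introduction

This paper classifies the random partitions of a unit mass whose law is unchanged by subsampling, also called Bernoulli thinning. The operation is used to build dependent nonparametric priors [LGF10, CBD12]. It also models the change of entropy in the cavity step of a spin glass [SVW12].

The other half of the cavity step, independent reweighting of the atoms, was studied by Ruzmaikina and Aizenman [RA05] and Arguin [Arg07]. Under their assumptions the nontrivial fixed partitions are mixtures of the Poisson–Dirichlet laws $\mathrm{PD}(m,0)$. Starr, Vermesi and Wei [SVW12] observed that subsampling has many more fixed points. They classified the invariant sequences in a compact space and conjectured the answer for partitions. For the related problem of gaps, their argument stops at a tightness step. Varghese, Graham and Starr [VGS26] recently allowed the largest atom its own deletion rate. They state a classification of the conjectured type under a moment condition, with the details of the proof omitted. We show that both proposed lists are incomplete, and we give the complete one.

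Our approach is that of Chen, Buntine and Ding [CBD12], who analyse an operation on NRMs by carrying it out on the underlying Poisson process. There subsampling just multiplies the Lévy measure by $q$, and the normalizer is removed by a *latent relative mass*, a device that goes back to [Jam05, JLP09]. We apply this to partitions that are not given as NRMs. An invariant partition turns out to have a random Lévy measure, and the latent relative mass recovers the law of that measure up to scale. This is a version for partitions of the theorems of Mecke [Mec68] and Kallenberg [Kal75] on thinned point processes. It reduces the problem to finding the invariant laws of a shift.

Section 2 recalls NRMs, subsampling and the conjecture. Section 3 develops the theory of mixtures of NRMs. Section 4 contains the classification, Theorems 3 and 4, and Section 5 compares it with the conjecture. All proofs are collected in Appendix A.

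## 2 Background

This section fixes the notation and states the problem.

### 2.1 Partitions and normalized random measures

**Mass partitions:** Let $\Delta$ be the set of sequences $\xi_1\ge\xi_2\ge\dots\ge0$ with sum at most one. It is compact in the supremum norm. The *dust* of $\xi$ is $\xi_0=1-\sum_{k\ge1}\xi_k$, and $\mathbf 0=(0,0,\dots)$ is pure dust. Let $\Delta_\infty$ consist of those $\xi$ with positive dust or infinitely many positive parts. It is a $G_\delta$ in $\Delta$, so the set $\mathcal M(\Delta_\infty)$ of laws on it is Polish under weak convergence.

**Laplace exponents:** By an *exponent* we mean an unbounded function
$$\psi(u)=J_0u+\int_0^\infty(1-e^{-ut})\,\nu(dt),\qquad u>0,$$
with drift $J_0\ge0$ and $\int\min(t,1)\,\nu(dt)<\infty$. Unboundedness says that $J_0>0$ or $\nu$ is infinite. Exponents carry the topology of pointwise convergence.

**Normalized random measures:** Let $J_1\ge J_2\ge\dots$ be the points of a Poisson process with mean measure $\nu$, padded with zeros if necessary, and let $T=\sum_{k\ge0}J_k$. We write $\mathrm{NRM}(\psi)\in\mathcal M(\Delta_\infty)$ for the law of $(J_k/T)_{k\ge1}$. These are the ranked weights of a homogeneous NRM, also called a Poisson–Kingman partition [Pit03]. For instance, $\mathrm{NRM}(u^m)=\mathrm{PD}(m,0)$.

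Rescaling the jumps replaces $\psi$ by $\psi(c\,\cdot)$ and does not change $\mathrm{NRM}(\psi)$. Let $[\psi]$ be the rescaling that takes the value $1$ at $u=1$. It depends continuously on $\psi$. Let $\mathbb L$ be the set of exponents with $\psi(1)=1$. For a law $\Pi$ on $\mathbb L$, put
$$\mathrm{NRM}(\Pi)=\int\mathrm{NRM}(\psi)\,\Pi(d\psi).$$

### 2.2 Subsampling

**Subsampling of partitions:** Let $\xi\sim\mathsf P\in\mathcal M(\Delta_\infty)$ and $q\in(0,1)$. Keep each part independently with probability $q$, multiply the dust by $q$, and divide by the mass that remains. The law of the result is $S^q\mathsf P$. Clearly $S^qS^{q'}=S^{qq'}$. We call $\mathsf P$ *invariant* if $S^q\mathsf P=\mathsf P$ for every $q$.

The retained jumps of a Poisson process are Poisson with mean measure $q\nu$, and the old normalizer cancels. This gives the following fact, which is Lemmas 7 and 11 of [CBD12] with a drift included.

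**Lemma 1 (Subsampling an NRM).** $S^q\,\mathrm{NRM}(\psi)=\mathrm{NRM}(q\psi)$.

### 2.3 The conjecture

Let $\mathcal R$ be the set of Radon measures $\rho$ on $\mathbb R$ such that $\rho([0,x])/x\to1$ and $\rho([-x,0])/x\to1$ as $x\to\infty$. For $m\in(0,1)$, let $\nu_{\rho,m}$ be the image of $me^{mx}\rho(dx)$ under $x\mapsto e^{-x}$, and let $\psi_{\rho,m}$ be its driftless exponent. A law $Q$ on $(\mathcal R\times(0,1))\sqcup\{1\}$ is *stationary* if it is unchanged by each translation of $\rho$. For such $Q$, put
$$\mathcal N_Q=Q(\{1\})\,\delta_{\mathbf 0}+\int\mathrm{NRM}(\psi_{\rho,m})\,Q(d\rho,dm).$$

**Conjecture ([SVW12, Conjecture 1.4]).** *(i) If $\mathcal N_Q=\mathcal N_{Q'}$, then $Q=Q'$. (ii) The invariant laws are exactly the laws $\mathcal N_Q$.*

**Remark.** In [SVW12] the density condition on $\rho$ is written with averages over translates of a Borel set. For bounded sets this is our definition of $\mathcal R$. Imposing it on unbounded sets too could only shrink the family, so it would affect neither the truth of (i) nor the failure of (ii).

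## 3 Mixtures of NRMs

This section shows how to recover a random Lévy measure from a partition, and which partitions have one.

### 3.1 Identifiability

Multiplying the weights by an independent exponential variable $G$ is the same as multiplying the jumps by the latent relative mass $U=G/T$. If one size-biased atom is then removed, what remains is conditionally Poisson. This is the posterior of [JLP09] for one observation, in the form we need.

**Lemma 2 (Undoing the normalization).** *Let $\xi\sim\mathrm{NRM}(\psi)$, let $G$ be an independent standard exponential variable, and let $\mathbb P(I=i\mid\xi,G)=\xi_i$ for $i\ge0$. For $a\ge0$ and measurable $f\ge0$ with $f(0)=0$,*
$$\mathbb E\exp\Big\{-aG\xi_0-\sum_{k\ge1,\,k\ne I}f(G\xi_k)\Big\}
=\int_0^\infty\exp\Big\{-auJ_0-\int(1-e^{-f(ut)})e^{-ut}\nu(dt)\Big\}\,\psi'(u)e^{-\psi(u)}\,du .$$

**Theorem 1 (Identifiability and closure).**

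*(a) The law $\mathrm{NRM}(\Pi)$ determines $\Pi$.*

*(b) The map $\Pi\mapsto\mathrm{NRM}(\Pi)$ is a homeomorphism onto a closed subset of $\mathcal M(\Delta_\infty)$.*

Identifiability up to scale has been studied by Catalano and Lavenant [CL23], also for random Lévy measures, in a framework of finite means. Here the means are typically infinite and a drift may be present.

### 3.2 Subsampling at small rates

Every $\xi\in\Delta_\infty$ defines an exponent $\psi_\xi(u)=\xi_0u+\sum_{k\ge1}(1-e^{-u\xi_k})$. A sparse subsample of $\xi$ is close to the corresponding NRM, uniformly in $\xi$.

**Lemma 3 (Poisson approximation).** *Let $\xi\in\Delta_\infty$ and $\lambda=-\log(1-q)$. There is a coupling of $\zeta\sim S^q\delta_\xi$ and $\zeta'\sim\mathrm{NRM}(\lambda\psi_\xi)$ with $\mathbb E\|\zeta-\zeta'\|_\infty\le\lambda/2$.*

**Theorem 2 (Characterization of mixtures).** *For $\mathsf P\in\mathcal M(\Delta_\infty)$ the following are equivalent.*

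1. *For every $q$ there is $\mathsf P_q\in\mathcal M(\Delta_\infty)$ with $\mathsf P=S^q\mathsf P_q$.*
2. *There are $q_n\to0$ and $\mathsf P_n\in\mathcal M(\Delta_\infty)$ with $S^{q_n}\mathsf P_n\to\mathsf P$.*
3. *$\mathsf P=\mathrm{NRM}(\Pi)$ for some $\Pi$.*

## 4 Fixed Points of Subsampling

We now choose coordinates in which subsampling is a shift, and read off the fixed points.

### 4.1 Classification

**Profiles:** A *profile* is a nondecreasing right-continuous function $V:\mathbb R\to\mathbb R$ with $V(0)=0$. We identify it with the measure $dV$ and use the vague topology. Put
$$\tau_sV(t)=V(t+s)-V(s).$$
A random profile is *$h$-stationary* if $\tau_hV\overset d=V$. It has *stationary increments* if this holds for all $h$. A profile is *summable* if $\int_0^\infty e^{t-V(t)}dt<\infty$.

For a summable profile, the image of $e^t\,dt$ under $t\mapsto e^{-V(t)}$ is an infinite Lévy measure, with exponent
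$$\psi_V(u)=\int_{\mathbb R}\big(1-\exp\{-ue^{-V(t)}\}\big)\,e^t\,dt .$$
Conversely, each infinite Lévy measure $\nu$ is the image of $e^t\,dt$ under $e^{-W}$ for exactly one nondecreasing right-continuous $W$, namely
$$W(t)=\inf\{x:\nu([e^{-x},\infty))>e^t\}.\tag{1}$$
Rescaling the jumps adds a constant to $W$. So $V\mapsto[\psi_V]$ is a Borel bijection from the summable profiles onto the driftless elements of $\mathbb L$. A change of variables gives
$$[e^{-s}\psi_V]=[\psi_{\tau_sV}].\tag{2}$$
If $\Gamma_1<\Gamma_2<\cdots$ is a unit rate Poisson process on $(0,\infty)$, then $\mathrm{NRM}(\psi_V)$ is the law of
$$\xi_n=\frac{e^{-V(\log\Gamma_n)}}{\sum_k e^{-V(\log\Gamma_k)}} .\tag{3}$$
This is the Ferguson–Klass construction [FK72] on a logarithmic scale.

**Lemma 4 (Slope of a profile).** *Let $V$ be $h$-stationary for some $h>0$. Then the slope $\gamma=\lim_{t\to\pm\infty}V(t)/t\in[0,\infty]$ exists almost surely. Moreover, $V$ is almost surely summable if and only if $\gamma>1$ almost surely.*

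**Theorem 3 (Classification Theorem).** *Let $q\in(0,1)$ and $h=-\log q$. A law $\mathsf P\in\mathcal M(\Delta_\infty)$ satisfies $S^q\mathsf P=\mathsf P$ if and only if*
$$\mathsf P=w\,\delta_{\mathbf 0}+(1-w)\,\mathbb E\big[\mathrm{NRM}(\psi_V)\big]\tag{4}$$
*for some $w\in[0,1]$ and some $h$-stationary profile $V$ with $1<\gamma\le\infty$ almost surely. The weight $w$ is unique. If $w<1$, the law of $V$ is unique, and $\mathsf P$ is invariant if and only if $V$ has stationary increments.*

The linear profile $V(t)=t/m$ gives $\mathrm{PD}(m,0)$.

**Corollary 1 (Two rates suffice).** *A law fixed by $S^q$ and $S^{q'}$, with $\log q/\log q'$ irrational, is invariant.*

### 4.2 Gaps and a separate rate for the leader

A *gap sequence* is a real sequence $0=x_1\le x_2\le\cdots$. Through $x_n=\log(\xi_1/\xi_n)$, the dust-free elements of $\Delta_\infty$ are the gap sequences with $\sum_ne^{-x_n}<\infty$.

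**Subsampling with a leader rate [VGS26]:** Fix $r>-1$. For a time $-\log q$, delete the current first point at rate $1+r$ and every other point at rate $1$. Let $K_1<K_2<\cdots$ be the surviving indices. By [VGS26, Lemma 2.1], $K_1$ and the differences $K_{n+1}-K_n$ are independent, the differences are geometric on $\{1,2,\dots\}$ with mean $1/q$, and
$$\mathbb E\,z^{K_1-1}=\Big(\frac q{1-(1-q)z}\Big)^{1+r}.\tag{5}$$
Let $S_r^q$ send the law of a gap sequence $x$ to the law of $(x_{K_n}-x_{K_1})_n$, with $K$ independent of $x$. Then $S_r^qS_r^{q'}=S_r^{qq'}$, and $S_0^q=S^q$ on dust-free partitions.

Whenever $r$ is present, $\Gamma_1$ has the gamma law with shape $1+r$ and unit scale. The differences $\Gamma_{n+1}-\Gamma_n$ remain independent standard exponentials.

**Theorem 4 (Classification for gaps).** *Let $r>-1$ and $h=-\log q$. A law on gap sequences is fixed by $S_r^q$ if and only if it is the law of*
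$$x_n=V(\log\Gamma_n)-V(\log\Gamma_1)\tag{6}$$
*for an $h$-stationary profile $V$ independent of $\Gamma$. The law of $V$ is unique. The law of $x$ is fixed for all $q$ if and only if $V$ has stationary increments. It is the law of a partition if and only if $\gamma>1$ almost surely.*

The successive ratios of $\mathrm{PD}(m,0)$ are independent [PY97]. All fixed points with this property can now be listed. A *subordinator* here is a random profile with stationary independent increments, and its Laplace exponent $\phi$ is defined by $\mathbb E e^{-zV(1)}=e^{-\phi(z)}$.

**Corollary 2 (Independent gaps).** *A law fixed by $S_r^q$ for all $q$ has independent gaps $x_{n+1}-x_n$ if and only if $V$ is a subordinator. In that case*
$$\mathbb E\,e^{-z(x_{n+1}-x_n)}=\frac{n+r}{n+r+\phi(z)} .\tag{7}$$

## 5 Properties of the Conjectured Family

This section locates the laws $\mathcal N_Q$ among the invariant laws.

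### 5.1 Where the conjecture holds

For the partition (3), the slope can be read from the weights as $\gamma=\lim_n\log(1/\xi_n)/\log n$. Put $m=1/\gamma\in[0,1)$ and
$$D(\xi)=\limsup_{N\to\infty}\frac1{\log N}\sum_{n\le N}\xi_n^{\,m}.$$
Note that $D(\xi)=\infty$ when $m=0$.

**Theorem 5 (Range of the conjecture).** *Part (i) of the conjecture is true, and every $\mathcal N_Q$ is invariant. An invariant law is of the form $\mathcal N_Q$ if and only if, almost surely, either $\xi=\mathbf 0$ or $0<D(\xi)<\infty$.*

The conjecture presumes that, after a suitable choice of scale, subsampling is compensated by the factor $q^{-1/m}$. By (2) the compensating factor is in general random, and its logarithm can fluctuate like a random walk.

### 5.2 Where it fails

We treat [VGS26, Theorem 3.6] at the same time. It concerns a strictly decreasing dust-free partition that is fixed by every $S_r^q$ and satisfies $\mathbb E[-\log\sum_n\xi_{K_n}]<\infty$. It asserts that the law is a mixture, over $\gamma\in(1,\infty)$, of laws of the form
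$$\xi_n\propto H(\zeta_n),\qquad \zeta_n=\frac{\Gamma_n^{-\gamma}}{\sum_k\Gamma_k^{-\gamma}},\qquad H(t)=\int_{-\infty}^{\log t}e^y\,M(dy),\tag{8}$$
where $M$ is an independent stationary random measure of unit density. One statistic separates both proposed families from the new fixed points.

**Lemma 5 (A separating statistic).** *Let $Y_n=x_{n^2}-2x_n$.*

*(a) The sequence $(Y_n)$ is tight under the dust-free part of any $\mathcal N_Q$, and under any mixture of the laws (8).*

*(b) In (6), let $V=V_0+V_1$, where $V_1$ is a subordinator that is not a pure drift and is independent of the profile $V_0$. Then $|Y_n|\to\infty$ in probability.*

**Theorem 6 (Counterexamples).** *Part (ii) of the conjecture is false. If $V$ is a subordinator that is not a pure drift and $1<\mathbb EV(1)\le\infty$, then the law of (3) is invariant and is singular with respect to every $\mathcal N_Q$.*

*Moreover, for each $r>-1$, the partition with independent gaps (7) and $\phi(z)=2z+1-e^{-z}$ satisfies the hypotheses of [VGS26, Theorem 3.6] but not its conclusion.*

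**Remark.** Taking $V$ to be $\log 3$ times a unit rate Poisson process gives an elementary counterexample:
$$\xi_n\propto3^{-(A_1+\dots+A_{n-1})},\qquad A_n\text{ independent},\quad\mathbb P(A_n\ge k)=(n+1)^{-k},\quad k=0,1,\dots$$
Taking $\phi(z)=\sqrt z$ gives an invariant partition whose weights decay faster than every power of $n$.

The counterexamples are typical in the sense of Baire category, although the conjectured family approximates all of them.

**Theorem 7 (Size of the conjectured family).** *The invariant laws form a closed, hence Polish, subset of $\mathcal M(\Delta_\infty)$. The laws $\mathcal N_Q$ are dense and meagre in it.*

## A Proofs

We use Mecke's formula [LP17, Chapter 4]. For a Poisson process $\eta$ with mean measure $\nu$ and measurable $F\ge0$, it states that
$$\mathbb E\sum F\Big(t_1,\dots,t_K;\ \eta-\sum_{k}\delta_{t_k}\Big)=\int\mathbb E\,F(t_1,\dots,t_K;\eta)\,\nu(dt_1)\cdots\nu(dt_K),$$
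where the outer sum runs over $K$-tuples of points of $\eta$ with distinct indices. We also use the ergodic theorem for nonnegative stationary processes. Forward and backward averages converge to the same conditional expectation, which may be infinite.

**Proof of Lemma 2.** Put $U=G/T$, so that $G\xi_k=UJ_k$. Given the jumps, $\mathbb P(U\in du,\ I=i)=J_ie^{-uT}du$. The left side therefore equals
$$\int_0^\infty e^{-auJ_0}\ \mathbb E\sum_{i\ge0}J_i\exp\Big\{-uT-\sum_{k\ge1,\,k\ne i}f(uJ_k)\Big\}\,du .$$
Apply Mecke's formula to the terms $i\ge1$. The expectation becomes
$$\Big(J_0+\int te^{-ut}\nu(dt)\Big)\,\mathbb E\exp\Big\{-uT-\sum_{k\ge1}f(uJ_k)\Big\}
=\psi'(u)\exp\Big\{-uJ_0-\int(1-e^{-ut-f(ut)})\,\nu(dt)\Big\}.$$
Now use $1-e^{-ut-f}=(1-e^{-ut})+(1-e^{-f})e^{-ut}$. ∎

**Proof of Theorem 1(a).** Draw $\psi\sim\Pi$, and then draw $U$ with density $\psi'e^{-\psi}$. Define a random Radon measure $\beta$ on $(0,\infty)$ by $\beta(g)=\int g(Ut)e^{-Ut}\nu(dt)$. By Lemma 2, the law $\mathrm{NRM}(\Pi)$ determines
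$$\mathbb E\exp\{-aUJ_0-\beta(g)\}$$
for all $a\ge0$ and all continuous compactly supported $g$ with $0\le g<1$. The restriction $g<1$ can be dropped, because $z\mapsto\mathbb E\exp\{-aUJ_0-z\beta(g)\}$ is analytic on $\operatorname{Re}z>0$ and is known for small $z>0$. Hence the joint law of $(UJ_0,\beta)$ is determined.

The exponent with drift $UJ_0$ and Lévy measure $e^t\beta(dt)$ is $\psi(U\,\cdot)$, and $[\psi(U\,\cdot)]=\psi$. So $\Pi$ is determined. ∎

**Proof of Theorem 1(b).** For a finite measure $\kappa$ on $[0,\infty]$, consider the function
$$u\mapsto\int\frac{1-e^{-ut}}{1-e^{-t}}\,\kappa(dt),$$
where the integrand is $u$ at $t=0$ and $1$ at $t=\infty$. Its value at $1$ is the mass of $\kappa$, and it determines $\kappa$ by uniqueness in the Lévy–Khintchine formula. By compactness, pointwise convergence of such functions is equivalent to weak convergence of the measures. It therefore implies pointwise convergence of all derivatives.

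The probability measures $\kappa$ give a compact metrizable space $\overline{\mathbb L}$ of functions. Its subset $\mathbb L$ is cut out by the conditions $\psi(0+)=0$ and $\psi(\infty)=\infty$. An exponent corresponds to $\kappa=J_0\delta_0+(1-e^{-t})\nu(dt)$.

*Step 1: $\mathrm{NRM}(\psi)$ is continuous in the exponent $\psi$.* Sample $N$ items from the partition, with items that fall in the dust forming singletons. Given the jumps, a specified set partition with block sizes $n_1,\dots,n_K$ has probability $T^{-N}\sum\prod_kJ_{i_k}^{n_k}$. In the sum the nonzero indices are distinct, and $i_k=0$ is allowed exactly when $n_k=1$. Insert $T^{-N}=\int_0^\infty u^{N-1}e^{-uT}du/(N-1)!$ and apply Mecke's formula. The unconditional probability is
$$\frac1{(N-1)!}\int_0^\infty u^{N-1}e^{-\psi(u)}\prod_{k=1}^K|\psi^{(n_k)}(u)|\,du .$$
By Fatou's lemma this is lower semicontinuous in $\psi$. For each $N$ these finitely many probabilities sum to one, so each is continuous. Convergence of all of them is equivalent to weak convergence on $\Delta$, by the continuity of Kingman's correspondence [Ber06, Section 2.3].

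*Step 2: degenerate limits produce a single dominant part.* Let $\psi_n\in\mathbb L$ converge to $\psi\in\overline{\mathbb L}\setminus\mathbb L$. Put $b=\psi(0+)$ if this is positive, and $b=\psi(\infty)$ otherwise. Then $0<b<\infty$, and $\psi(c\,\cdot)$ tends to the constant $b$ as $c\to0$ or $c\to\infty$ respectively. A diagonal choice gives $c_n$ with $\psi_n(c_n\,\cdot)\to b$. The measures $\kappa_n$ of these rescaled exponents converge to $b\delta_\infty$.

For the rescaled exponents, the mean number of jumps exceeding $1$ thus tends to $b$. The drift plus the expected sum of the other jumps is at most $2\kappa_n([0,1])$, which tends to $0$. Considering the event that exactly one jump exceeds $1$, we get for every $\varepsilon>0$
$$\liminf_n\ \mathrm{NRM}(\psi_n)(\xi_1\ge1-\varepsilon)\ \ge\ be^{-b}.$$

*Step 3: conclusion.* Step 1 shows that $\Pi\mapsto\mathrm{NRM}(\Pi)$ is continuous. Now suppose $\mathrm{NRM}(\Pi_n)\to\mathsf P\in\mathcal M(\Delta_\infty)$, and let $\Pi$ be any subsequential limit of $\Pi_n$ on $\overline{\mathbb L}$. The set $\{\xi_1\ge1-\varepsilon\}$ is closed. Skorokhod's representation, Step 2 and Fatou's lemma therefore give
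$$\mathsf P(\xi_1\ge1-\varepsilon)\ge\int_{\overline{\mathbb L}\setminus\mathbb L}be^{-b}\,d\Pi .$$
As $\varepsilon\to0$ the left side tends to $\mathsf P(\xi_1=1)=0$. Hence $\Pi(\mathbb L)=1$, and $\mathsf P=\mathrm{NRM}(\Pi)$ by Step 1. By part (a) all subsequential limits agree, so $\Pi_n\to\Pi$. ∎

**Proof of Lemma 3.** Let $C_k$ be independent Poisson variables with mean $\lambda$. Then $B_k=\min(C_k,1)$ is Bernoulli with mean $q$. Put
$$T=q\xi_0+\sum_kB_k\xi_k,\qquad T'=\lambda\xi_0+\sum_kC_k\xi_k,\qquad\delta=\frac{T'-T}{T'}\ge0 .$$
Let $(a_n)$ and $(a'_n)$ be the ranked lists that contain $\xi_k$ with multiplicity $B_k$ and $C_k$ respectively. Then $\zeta=a/T$ and $\zeta'=a'/T'$ have the required laws.

We have $a_n'\ge a_n$ and $\sum_n(a'_n-a_n)\le T'-T$. So both $\zeta_n$ and $\zeta'_n$ lie in $[a_n/T',\,a_n/T'+\delta]$, and $\|\zeta-\zeta'\|_\infty\le\delta$.

Fix $k$ with $\xi_k>0$ and condition on the $C_j$ with $j\ne k$. Then $\xi_k/T'=g(C_k)$ for a decreasing function $g$, and
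$$\mathbb E[(C_k-B_k)g(C_k)]\le\tfrac12\mathbb E[C_k(C_k-1)g(C_k)]
=\tfrac{\lambda^2}2\mathbb E\,g(C_k+2)\le\tfrac{\lambda^2}2\mathbb E\,g(C_k+1)=\tfrac\lambda2\mathbb E[C_kg(C_k)].$$
Also $(\lambda-q)\xi_0\le\frac\lambda2\cdot\lambda\xi_0$. Summing these bounds gives $\mathbb E\delta\le\frac\lambda2\,\mathbb E[T'/T']=\lambda/2$. ∎

**Proof of Theorem 2.** Clearly 1 implies 2. Assume 2, and put $\lambda_n=-\log(1-q_n)$. By Lemma 3, the integrals of a 1-Lipschitz function under $S^{q_n}\mathsf P_n$ and under the mixture $\int\mathrm{NRM}(\lambda_n\psi_\xi)\,\mathsf P_n(d\xi)$ differ by at most $\lambda_n/2$. So these mixtures converge to $\mathsf P$, and Theorem 1(b) gives 3. If 3 holds, then $\mathsf P_q=\int\mathrm{NRM}(\psi/q)\,\Pi(d\psi)$ satisfies 1 by Lemma 1. ∎

**Proof of Lemma 4.** The slope exists by monotonicity and the ergodic theorem for the sequence $V((k+1)h)-V(kh)$, $k\in\mathbb Z$. If $\gamma>1$, then $V$ is summable.

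Conversely, suppose that $R(V)=\int_0^\infty e^{t-V(t)}dt$ is almost surely finite. Put
$$R_k=\int_{kh}^\infty e^{t-V(t)}dt=e^{kh-V(kh)}\,R(\tau_{kh}V).$$
The variable $\log(R_k/R_{k+1})$ is a fixed, strictly positive function of $\tau_{kh}V$. By the ergodic theorem, $-k^{-1}\log R_k$ converges almost surely to some $c\in(0,\infty]$. The law of $R(\tau_{kh}V)$ does not depend on $k$, so $k^{-1}\log R(\tau_{kh}V)\to0$ in probability. Hence $h\gamma=h+c>h$. ∎

**Proof of Theorem 3.** A law of the form (4) is well defined by Lemma 4, and it is fixed by $S^q$ by Lemma 1 and (2).

Conversely, let $S^q\mathsf P=\mathsf P$. Then $S^{q^k}\mathsf P=\mathsf P$ for all $k$, so $\mathsf P=\mathrm{NRM}(\Pi)$ by Theorem 2. By Lemma 1 and Theorem 1(a), $\Pi$ is preserved by the map $\Phi(\psi)=[q\psi]$. This map preserves both the set of driftless exponents and its complement. It therefore preserves the restriction of $\Pi$ to each.

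If $\psi$ has drift $J_0>0$, then $q^k\psi(u/q^k)\to J_0u$. So $\Phi^k(\psi)$ converges to the exponent $u\mapsto u$, whose partition is $\mathbf 0$. By bounded convergence, the restriction of $\Pi$ to exponents with positive drift is a point mass at this exponent. Call its mass $w$.

By (2), the rest of $\Pi$ is $1-w$ times the law of $[\psi_V]$ for a summable $h$-stationary profile $V$. Lemma 4 gives $\gamma>1$. Uniqueness follows from Theorem 1(a). The same theorem and (2) show that, for $s>0$ and $w<1$, the law (4) is fixed by $S^{e^{-s}}$ exactly when $\tau_sV\overset d=V$. This proves the last assertion. ∎

**Proof of Corollary 1.** The case $w=1$ is trivial. Otherwise, the set of $s$ with $\tau_sV\overset d=V$ is a subgroup of $\mathbb R$. It is closed, because translation is vaguely continuous. It contains $\log q$ and $\log q'$, so it is $\mathbb R$. ∎

**Proof of Theorem 4.** As in (2), we perform the operation on the underlying points $\Gamma_n$. A gap sequence need not define a Lévy measure, so we take limits of profiles directly. The averaging step follows the treatment of sequences in [SVW12], and (9) below supplies the tightness.

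*Sufficiency.* Let $K$ be independent of $\Gamma$. By (5),
$$\mathbb E\,e^{-z\Gamma_{K_1}}=\mathbb E\,(1+z)^{-r-K_1}=\Big(\frac q{q+z}\Big)^{1+r}.$$
The differences $\Gamma_{K_{n+1}}-\Gamma_{K_n}$ are geometric sums of exponentials. They are exponential with mean $1/q$, and independent of each other and of $\Gamma_{K_1}$. So $(q\Gamma_{K_n})_n\overset d=(\Gamma_n)_n$, and $S_r^q$ acts on (6) by replacing $V$ with $\tau_hV$.

*Necessity.* Let the law of $x$ be fixed by $S^q_r$. Define the profile $X(t)=x_{\max(1,\lfloor e^t\rfloor)}$ and put $X_k=\tau_{kh}X$. Let $K^{(k)}$ be the surviving indices for the rate $q^k$, independent of $x$, and put $t_{k,n}=\log(q^kK^{(k)}_n)$. Since $X(\log n)=x_n$, invariance says that
$$\big(X_k(t_{k,n})-X_k(t_{k,1})\big)_n\overset d=x\qquad\text{for every }k.$$
By (5) and the geometric law of the differences, $(t_{k,n})_n$ converges in law to $(\log\Gamma_n)_n$ as $k\to\infty$.

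Fix $A>0$. The event $E_k=\{t_{k,1}<-A,\ t_{k,2}>A\}$ is independent of $x$, and its probability has a positive limit. On this event, $dX_k([-A,A])\le X_k(t_{k,2})-X_k(t_{k,1})$. Hence
$$\mathbb P\big(dX_k([-A,A])>y\big)\,\mathbb P(E_k)\le\mathbb P(x_2>y).\tag{9}$$
So the random measures $dX_k$ are tight in the vague topology.

Let $k_N$ be uniform on $\{1,\dots,N\}$ and independent of everything else. Along a subsequence, $X_{k_N}$ converges in law to a profile $V$. The laws of $X_{k_N}$ and $\tau_hX_{k_N}$ differ by at most $2/N$ in total variation, so $V$ is $h$-stationary.

Given $x$ and $k_N$, the law of $(t_{k_N,n})_n$ depends only on $k_N$, which tends to infinity in probability. Thus $X_{k_N}$ and $(t_{k_N,n})_n$ converge jointly to an independent pair $V$, $(\log\Gamma_n)_n$. Each $\log\Gamma_n$ has a density, so it is almost surely a continuity point of $V$. The continuous mapping theorem gives (6).

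*Uniqueness.* Let $x$ be given by (6) with $V$ $h$-stationary. For $a\in\mathbb R$ and large $k$, put $a_k=\log\Gamma_{\lfloor e^{kh+a}\rfloor}-kh$. Then $a_k\to a$ almost surely, and
$$X_k(b)-X_k(a)=\tau_{kh}V(b_k)-\tau_{kh}V(a_k).$$
The profile $\tau_{kh}V$ has the law of $V$ and is independent of $\Gamma$. Therefore
$$X_k(b)-X_k(a)\ \xrightarrow{\ d\ }\ V(b)-V(a),\tag{10}$$
jointly for finitely many pairs $a,b$ outside the countable set of fixed discontinuities of $V$. So the law of $x$ determines the law of $V$.

*The last two assertions.* Suppose the law is fixed for all $q$. Its profile for the step $h/j$ is also $h$-stationary, so by uniqueness it has the law of $V$. Thus $V$ is $h/j$-stationary for every integer $j\ge1$, and by continuity it has stationary increments. The converse follows from sufficiency.

Finally, $\Gamma_n/n\to1$ and $V$ is monotone. So $\sum_ne^{-x_n}$ is finite exactly when $\int_1^\infty e^{-V(\log y)}dy$ is, that is, when $V$ is summable. Apply Lemma 4. ∎

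**Proof of Corollary 2.** The ratios $\Gamma_n/\Gamma_{n+1}$ are independent $\mathrm{Beta}(n+r,1)$ variables. So the variables $\log\Gamma_{n+1}-\log\Gamma_n$ are independent exponentials with rates $n+r$. For a subordinator this gives independent gaps and (7).

Conversely, if the gaps are independent, then each $X_k$ has independent increments. A profile with stationary increments has no fixed discontinuities, so (10) shows that $V$ has independent increments. ∎

**Proof of Theorem 5.** *Step 1: a canonical scale.* Let $W$ be nondecreasing and right-continuous, with $W(t)/t\to1/m\in(1,\infty)$ as $t\to\infty$. Put
$$D(W)=\limsup_{L\to\infty}\frac1L\int_0^Le^{t-mW(t)}dt,\qquad\rho_W(A)=\frac1m\int_{\mathbb R}1_A(W(t))\,e^{t-mW(t)}dt .$$
Then $\rho_W$ is the unique measure $\rho$ for which $me^{mx}\rho(dx)$ is the image of $e^t\,dt$ under $W$. Also
$$D(W+c)=e^{-mc}D(W),\qquad D(W(\cdot+s))=e^{-s}D(W).$$

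Call a profile $V$ *regular* if $V(t)/t\to1/m\in(1,\infty)$ as $t\to\infty$ and $0<D(V)<\infty$. In that case $\hat V=V+m^{-1}\log D(V)$ is the only function $V+c$ with $D=1$. Write $\rho(V)=\rho_{\hat V}$. The two identities give
$$\widehat{\tau_sV}=\hat V(\cdot+s)-s/m,\qquad\rho(\tau_sV)(A)=\rho(V)(A+s/m).\tag{11}$$

The pair $(\rho(V),m)$ determines $V$, and $m$ is unchanged by shifts. Stationarity of $V$ or of $(\rho(V),m)$ passes to almost every conditional law given $m$, first for rational shifts and then for all shifts by continuity. So (11) shows that a random regular profile has stationary increments if and only if the law of $(\rho(V),m)$ is unchanged by translations of $\rho(V)$.

*Step 2: the conjectured profiles are regular.* Let $\rho\in\mathcal R$, and let $W$ be given by (1) for $\nu_{\rho,m}$. Put $F(x)=\int_{(-\infty,x]}me^{my}\rho(dy)$. For $x>0$ and $0<\varepsilon<1$,
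$$me^{m(1-\varepsilon)x}\rho\big(((1-\varepsilon)x,x]\big)\le F(x)\le F(0)+me^{mx}\rho((0,x]).$$
Hence $x^{-1}\log F(x)\to m$, and so $W(t)/t\to1/m$. Since $\rho=\rho_W$,
$$m\rho\big((W(0),W(L))\big)\le\int_0^Le^{t-mW(t)}dt\le m\rho\big([W(0),W(L)]\big).$$
Both bounds are asymptotic to $L$, so $D(W)=1$. Thus $V=W-W(0)$ is regular, with $\hat V=W$ and $\rho(V)=\rho$.

By Step 1 and Theorem 3, $\mathcal N_Q$ is invariant. It determines $Q(\{1\})$ and the law of $V$, and $(\rho,m)$ is a measurable function of $V$. This proves part (i) of the conjecture.

*Step 3: regular profiles give conjectured laws.* Let $V$ be almost surely regular with stationary increments. By (11), the process
$$Z(t)=\hat V(t)-t/m=\widehat{\tau_tV}(0)\tag{12}$$
is stationary, jointly with $m$. By the ergodic theorem, the averages of $e^{t-m\hat V(t)}=e^{-mZ(t)}$ over $[0,L]$ and $[-L,0]$ have a common limit. That limit is $D(\hat V)=1$.

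By Lemma 4, $\hat V(t)/t\to1/m$ in both directions. So for large $x$ the set $\{t:\hat V(t)\in[0,x]\}$ is an interval with a fixed left end and a right end asymptotic to $mx$. This gives $\rho(V)([0,x])/x\to1$, and the same argument applies to $[-x,0]$. Hence $\rho(V)\in\mathcal R$, and by Step 1 the law (4) is some $\mathcal N_Q$.

*Step 4: regularity in terms of the weights.* By Steps 2 and 3 and the uniqueness in Theorem 3, an invariant law with $w<1$ is some $\mathcal N_Q$ exactly when $V$ is almost surely regular. If $\gamma=\infty$, then $V$ is not regular and $D(\xi)=\infty$.

If $\gamma<\infty$, the function $f(y)=e^{-mV(\log y)}$ is nonincreasing, and $\int_1^Nf(y)\,dy=\int_0^{\log N}e^{t-mV(t)}dt$. Comparing sums with integrals gives
$$\limsup_N\frac1{\log N}\sum_{n\le N}f(cn)=\frac{D(V)}c\qquad\text{for every }c>0.$$
Since $\Gamma_n/n\to1$, it follows that $D(\xi)=T^{-m}D(V)$, where $T\in(0,\infty)$ is the denominator in (3). So $V$ is regular if and only if $0<D(\xi)<\infty$. ∎

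**Proof of Lemma 5.** (a) It suffices to show that $x_n-\gamma\log n$ is tight, because the logarithms cancel in $Y_n$. Under the dust-free part of $\mathcal N_Q$, (12) gives
$$x_n-\gamma\log n=\gamma\log\frac{\Gamma_n}{n\Gamma_1}+Z(\log\Gamma_n)-Z(\log\Gamma_1).$$
The first term converges almost surely. The process $Z$ is stationary and independent of $\Gamma$, so each $Z(\log\Gamma_n)$ has the law of $Z(0)$.

Under (8) the same identity holds with $-\log(H(\zeta_n)/\zeta_n)$ in place of $Z(\log\Gamma_n)$. The process $y\mapsto e^{-y}H(e^y)$ is stationary, positive, finite and independent of $\zeta$. So the law of this term does not depend on $n$ either. Tightness passes to mixtures by dominated convergence.

(b) Condition on $\Gamma$ and $V_0$. Then $Y_n$ is a constant plus
$$\big[V_1(\log\Gamma_{n^2})-V_1(\log\Gamma_n)\big]-\big[V_1(\log\Gamma_n)-V_1(\log\Gamma_1)\big].$$
The two brackets are independent. The second has the law of $V_1(t_n)$, where $t_n=\log(\Gamma_n/\Gamma_1)\to\infty$. So the conditional probability of $|Y_n|\le y$ is at most $\sup_a\mathbb P(|V_1(t_n)-a|\le y)$.

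By the Kolmogorov–Rogozin inequality, the concentration function of a sum of $k$ i.i.d. nondegenerate variables tends to zero as $k\to\infty$. Since $V_1(1)$ is nondegenerate, the supremum tends to zero. Bounded convergence finishes the proof. ∎

**Proof of Theorem 6.** A subordinator has slope $\mathbb EV(1)$, so the law of (3) is invariant by Theorem 3. If it were not singular with respect to $\mathcal N_Q$, some nonzero measure would be dominated by both laws. By Lemma 5, under that measure $(Y_n)$ would be tight and $|Y_n|$ would tend to infinity in measure. This is impossible.

For the second claim, $V(t)$ is $2t$ plus a unit rate Poisson process. It is strictly increasing with slope $3$. By Theorem 4 it gives a strictly decreasing dust-free partition that is fixed by every $S_r^q$. For the moment condition, note that
$$0\le-\log\sum_n\xi_{K_n}\le-\log\xi_{K_1}=x_{K_1}+\log\sum_ne^{-x_n}.$$
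By (7), $\mathbb Ex_n=3\sum_{j<n}(j+r)^{-1}\le3n/(1+r)$, and $K_1$ is independent of $x$ with finite mean. Also by (7),
$$\mathbb Ee^{-x_n}=\prod_{j<n}\frac{j+r}{j+r+\phi(1)}=O(n^{-\phi(1)}),\qquad\phi(1)>2 .$$
So both terms on the right are integrable, and the hypotheses hold. By Lemma 5 the law is not a mixture of the laws (8). ∎

**Proof of Theorem 7.** *Closedness.* The invariant laws correspond to the laws $\Pi$ preserved by all the continuous maps $\psi\mapsto[q\psi]$. These form a closed set, and Theorem 1(b) applies.

Since $u^m\to u$ as $m\uparrow1$, we have $\mathrm{PD}(m,0)\to\delta_{\mathbf 0}$. So the invariant laws with $w=0$ are dense. Fix one of them, with profile $V$.

*Density.* For $L>0$, define
$$V_L(t)=V(t-jL)+j\,(V(L)+3L),\qquad jL\le t<(j+1)L,\quad j\in\mathbb Z .$$
This is a profile with $\tau_LV_L=V_L$. It differs by a bounded function from a linear function of slope at least $3$, so it is regular. Let $\sigma$ be uniform on $[0,L)$ and independent of $V$. Then $\tau_\sigma V_L$ is regular and has stationary increments. By Step 3 of the proof of Theorem 5, it gives some $\mathcal N_Q$.

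The profile $\tau_\sigma V$ has the law of $V$ and is independent of $\sigma$. It agrees with $\tau_\sigma V_L$ on $[-\sigma,L-\sigma)$. If $jL\le t+\sigma<(j+1)L$ with $j\ge1$, then $\tau_\sigma V_L(t)\ge3jL$. Hence
$$|\psi_{\tau_\sigma V_L}(u)-\psi_{\tau_\sigma V}(u)|\le e^{-\sigma}+u\int_{L-\sigma}^\infty e^{t-\tau_\sigma V(t)}dt+u\sum_{j\ge1}e^{(j+1)L-3jL}.$$
Each term tends to zero in probability as $L\to\infty$. So $\psi_{\tau_\sigma V_L}$ converges in law to $\psi_V$, and the laws of the partitions converge by Theorem 1(b).

*Meagreness.* For integers $n,j\ge1$, the set
$$C_{n,j}=\{\xi\in\Delta:\ j^{-1}\xi_n^2\le\xi_1\xi_{n^2}\le j\,\xi_n^2\}$$
is closed and contains $\mathbf 0$. On the dust-free elements of $\Delta_\infty$ it is the event $|Y_n|\le\log j$. Let $F_j$ be the set of invariant laws with $\mathsf P(C_{n,j})\ge1/2$ for all $n$. Each $F_j$ is closed, and by Lemma 5(a) every $\mathcal N_Q$ lies in some $F_j$.

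Let $V_1$ be a two-sided unit rate Poisson process independent of $V$. For $\varepsilon>0$ the profile $V+\varepsilon V_1$ gives an invariant law, which by Lemma 5(b) lies in no $F_j$. As $\varepsilon\to0$, dominated convergence gives $\psi_{V+\varepsilon V_1}\to\psi_V$, so these laws converge to the one we fixed. Thus every $F_j$ has empty interior, and the conjectured family is meagre. ∎
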